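# Universal Online Prediction by Following the Perturbed Bayes Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian prediction has regret of order $\sqrt{\text{loss}\times\text{complexity}}$ if the data are sampled from a distribution in the model class. Expert algorithms have such regret on every sequence, but must be built for the given loss and experts. We show that the sampling assumption can be dropped for Cover's universal prior, which gives each finite sequence $x$ the weight $2^{-K(x)}$. If the Bayes action is perturbed by a vanishing amount, then on every sequence its expected regret against any computable expert of loss $L$ is at most $\sqrt{Lk}+k$, up to logarithmic factors. The loss may be any computable $[0,1]$-valued loss with finitely many actions per round, and $k$ is the joint complexity of loss and expert. The extra factors are polylogarithmic in the horizon and in the logarithm of the number of actions. The observation alphabet may be countably infinite. The same bound holds for every enumerable prior on finite sequences once the randomness deficiency of the data is added to $k$. It does not follow from dominance of the prior alone. The proof applies a follow-the-leader analysis to the enumeration of the prior.

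## 1 Introduction

There are two established ways of predicting almost as well as the best member of a countable class. A Bayesian conditions a prior on the past and takes the action of least expected loss. Suppose the data are sampled from a distribution of prior weight $e^{-k}$, and a predictor who knows this distribution has expected loss $L$. Then the Bayesian's expected loss is at most $L+2\sqrt{Lk}+2k$ [Hut03], and one prior serves all bounded losses. In Prediction with Expert Advice (PEA), nothing is assumed about the data. Instead, a master algorithm keeps the score of each expert under the given loss and tunes a learning rate.

Hutter and Poland [HP05] obtained regret $O(\sqrt{Lk}+k)$ for countably many experts with a hierarchical form of Follow the Perturbed Leader (FPL). One of their motivating examples is the class of all computable predictors. They close by noting how similar their bound is to the Bayesian one, although it needs no sampling assumption. This raises the question whether the universal Bayesian predictor needs that assumption itself.

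Under log loss it does not, since a prior that dominates a forecaster can never fall far behind it. Much less is known for other losses. Vovk [Vov15] proved that a *computable* forecaster which is optimal for log loss on a sequence is also optimal there for all computable proper mixable losses. But no computable forecaster is optimal on all sequences. Solomonoff's normalized predictor eventually learns any computable pattern that is never violated [LHG11], although its total error on the pattern can be infinite [BK26]. Universal semimeasures can also fail to converge on individual random sequences [HM07].

We prove a worst-case bound for general losses, for the universal prior of Cover [Cov74]. Our algorithm is FPL with the past cumulative loss replaced by the posterior expected loss of the next round. The perturbation has size about $1/t$ and serves only to break near ties. Consider any computable $[0,1]$-valued loss with a fixed finite set of actions, any sequence of length $T\ge2$ over a countable alphabet, and any computable expert of loss $L$. We show that the expected regret is

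$$O\Big(\ln^{3/2}T\,\sqrt{Lk}+k\ln T\Big),\qquad k=K(\text{loss},\text{expert})+\ln T,$$

where $K$ is prefix Kolmogorov complexity. The forecasts do not depend on the loss or the experts, and nothing is tuned to $L$ or $k$. If the losses of arbitrary, possibly incomputable, experts are included in the observations, the same method solves the problem of [HP05] for computable weights, up to factors polylogarithmic in $T$. Like other universal predictors, it is computable only in the limit.

The main step is a maximal inequality that does not mention computability. Take any increasing sequence of measures on a tree. Give each leaf the largest mass it has at a stage where the Bayes actions have large regret on the path to it. Then the total of these masses is small, however many stages there are and however wide the tree is.

Section 2 defines the algorithm. Sections 3 and 4 provide the tools, and Section 5 proves the maximal inequality. Section 6 derives the main bound, and Section 7 applies it to arbitrary experts. Section 8 shows that dominance alone is not enough and treats some variants. Section 9 compares the result with earlier work.

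## 2 Setup and Notation

**Setup.** Observations $x_1,x_2,\ldots$ come from a finite or countable, effectively presented alphabet $\mathcal X$. We write $x_{1:t}=x_1\ldots x_t$ and $x_{<t}=x_{1:t-1}$. For numerical sequences, the subscript $1{:}t$ denotes a sum.

A *task* $\pi$ is a program computing two total functions:

- the number $n_t=n(x_{<t})\ge1$ of available actions;
- a rational loss $\mathrm{Loss}(x_{1:t},y)\in[0,1]$ for each action $y\in\{1,\ldots,n_t\}$.

An *expert* $i$ is a program that maps $x_{<t}$ to an action $y_t^i$. It need only halt with a legal action along the actual sequence. Its loss is $s_t^i=\mathrm{Loss}(x_{1:t},y_t^i)$. Side information for a round can be included in the preceding observation.

**Priors.** A *prior* is a function $m\ge0$ on the finite sequences $\mathcal X^*$ with $\sum_xm(x)\le1$. It is *enumerable* if it is lower semicomputable. Its forecasts are

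$$\xi(a\mid x)=\frac{\xi(xa)}{\sum_{a'\in\mathcal X}\xi(xa')},\qquad\text{where}\quad \xi(x)=\sum_{z\in\mathcal X^*}m(xz).$$

*Cover's prior* is $m(x)=2^{-K(x)}$ [Cov74, Sol78]. It is enumerable. By the coding theorem [LV08], every enumerable prior $\nu$ satisfies

$$\nu(x)\le c_\nu\,2^{-K(x)}\quad\text{for all }x,\tag{1}$$

with a constant $c_\nu\ge1$. The *deficiency* of $x$ with respect to $m$ is

$$d(x)=\max\Big\{0,\ \ln\frac{2^{-K(x)}}{\xi(x)}\Big\}.$$

For Cover's prior, $d(x)=0$ for all $x$.

**The FPB algorithm** (Follow the Perturbed Bayes action). In each round $t=1,2,\ldots$:

1. For each action $y$, put $c^y=\sum_a\xi(a\mid x_{<t})\,\mathrm{Loss}(x_{<t}a,y)$.
2. Draw fresh independent standard exponential variables $q^1,\ldots,q^{n_t}$.
3. Play the action minimizing $c^y-q^y/\eta_t$, where $\eta_t=t(1+\ln n_t)$.

We write $\ell_t$ for the loss of FPB in round $t$, averaged over $q$ only.

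**Notes.** Some randomization is necessary, since under 0/1 loss any deterministic learner can be made to err in every round. The parameter $\eta_t$ tends to infinity, whereas the learning rate of FPL tends to zero. All learning is done by the prior.

**Motivation of the proof.** If the forecasts were computable, a large regret on $x$ would allow us to bet successfully against them. This would give an enumerable prior with far more weight on $x$ than $\xi(x)$, which for Cover's prior contradicts (1). But the forecasts are not computable, and the winnings need not be enumerable.

We therefore bet against all finite approximations of the prior at once. Their number is unbounded, so a union bound is useless. Instead, we regard the enumeration as a second online problem. At each history $x$, mass arrives at the extensions $xa$ over time, and the current Bayes action is the *leader* for the mass that has arrived. Following the leader has no regret when the mass arrives continuously. This controls averages over intervals of enumeration time, and we turn these averages into tail bounds.

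**Rules.** Let $\mathcal X_0\subseteq\mathcal X$ be nonempty. A *rule* maps each probability vector $p$ on $\mathcal X_0$ to a loss vector $g(p)\in[0,1]^{\mathcal X_0}$. Write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. In the following definitions, the inequalities are required for all $p,p'$.

- The rule is *proper* if $g(p)\cdot p\le g(p')\cdot p$.
- It is *$b$-stable* if $\|g(p)-g(p')\|_\infty\le b\,\mathrm{TV}(p,p')$.
- A vector $s\in[0,1]^{\mathcal X_0}$ is a *benchmark* for it if $g(p)\cdot p\le s\cdot p$.

For a nonzero vector $v\ge0$ we put $|v|=\|v\|_1$ and $g(v)=g(v/|v|)$. We will use the elementary inequality

$$\mathrm{TV}\big(v/|v|,\,v'/|v'|\big)\le\|v-v'\|_1/|v|.\tag{2}$$

**Trees.** For finite $\mathcal X_0$, let $\mathcal A=\mathcal X_0\cup\{\bot\}$. The blank $\bot$ will pad sequences that have ended, and every loss vector is extended by $0$ at $\bot$. The *nodes* are the words over $\mathcal A$ of length at most $T$. Those of length $T$ are *leaves*, and the others are *inner nodes*. We write $\sigma\preceq\rho$ if $\sigma$ is a prefix of $\rho$.

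For a measure $\zeta$ on the leaves, $\zeta(\sigma)$ is the mass below $\sigma$, and $\zeta[\sigma]$ is the vector $(\zeta(\sigma a))_{a\in\mathcal X_0}$. Suppose that each inner node $\sigma$ carries a proper rule $g_\sigma$ and a benchmark $s_\sigma$. For a leaf $z$ with $\zeta(z)>0$, the total losses of the Bayes predictor and of the benchmark are

$$G(\zeta,z)=\sum_{t=1}^Tg_{z_{<t}}\big(\zeta[z_{<t}]\big)^{z_t},\qquad S(z)=\sum_{t=1}^Ts_{z_{<t}}^{z_t}.$$

Superscripts denote components, and terms with $z_t=\bot$ are zero.

## 3 Bayes Actions as Leaders

This section collects three facts about proper rules. The first shows that one round of FPB is described by such a rule.

**Lemma 1 (FPB as a proper rule).** *Fix a task and a history $x_{<t}$. Let $w(p)$ be the distribution of FPB's action when the forecast is $p$. There is a proper, $3\eta_t$-stable rule $g$ on $\mathcal X$ such that*

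$$\sum_yw(p)^y\,\mathrm{Loss}(x_{<t}a,y)\le2g(p)^a\quad\text{for all }a.$$

*For every action $y$, the vector $s^a=\frac12\big(\mathrm{Loss}(x_{<t}a,y)+\frac1t\big)$ is a benchmark. For finitely supported rational $p$, the number $g(p)^a$ is computable uniformly in all its arguments.*

**Proof.** Write $\eta=\eta_t$ and $l_a^y=\mathrm{Loss}(x_{<t}a,y)$. Let $c$ and $Y$ be the expected losses and the chosen action for $p$. Let $c'$ and $Y'$ be those for $p'$, with the same $q$. Put $q^*=\max_yq^y$. Its mean is the harmonic number $1+\frac12+\dots+\frac1{n_t}\le1+\ln n_t$. Define

$$2g(p)^a=w(p)\cdot l_a+E[q^*-q^Y]/\eta .$$

The last term lies in $[0,1/t]$. This gives $g(p)^a\in[0,1]$ and the stated inequality. Moreover,

$$2g(p')\cdot p=E\big[c^{Y'}+(q^*-q^{Y'})/\eta\big].$$

For each $q$, the action $Y$ minimizes the bracket. So $g$ is proper, and comparison with a fixed action $y$ shows that $s$ is a benchmark.

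Now let $\delta=\mathrm{TV}(p,p')$, so that $\|c-c'\|_\infty\le\delta$. We argue as in [HP05, Thm. 4]. Given the other perturbations, action $y$ is chosen when $q^y$ exceeds a threshold, and this threshold moves by at most $2\eta\delta$. Hence $w(p')\ge e^{-2\eta\delta}w(p)$, and $\mathrm{TV}(w(p),w(p'))\le2\eta\delta$. In the identity

$$2g(p)^a=w(p)\cdot l_a-w(p)\cdot c+E\min_y\big[c^y+(q^*-q^y)/\eta\big],$$

the three terms change by at most $2\eta\delta$, $2\eta\delta+\delta$ and $\delta$. Since $\eta\ge1$, the rule is $3\eta$-stable.

Finally, integrating out $q^y$ writes $w(p)^y$ as the expectation of a computable Lipschitz function of finitely many exponential variables. The last term of the identity has the same form. Both are therefore computable. $\square$

The next lemma is the continuous limit of the upper and lower bounds on following the leader in [KV05] and [HP05, Thms. 2 and 10]. In the limit, the two bounds coincide.

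**Lemma 2 (The leader's loss is path independent).** *Let $g$ be a proper, continuous rule on a finite alphabet, and put $H(v)=g(v)\cdot v$. For every continuous nondecreasing path $(v_\tau)$ of positive vectors,*

$$\int_{\tau_0}^{\tau_1}g(v_\tau)\cdot\mathrm dv_\tau=H(v_{\tau_1})-H(v_{\tau_0}).$$

**Proof.** Properness gives

$$g(v')\cdot(v'-v)\le H(v')-H(v)\le g(v)\cdot(v'-v).$$

Sum this over a partition of $[\tau_0,\tau_1]$. As the mesh tends to zero, both outer sums converge to the integral. $\square$

The third fact is a weighted form of the Bayesian loss bound of [Hut03], with larger constants and a short proof.

**Lemma 3 (Bayes bounded by the informed predictor).** *Let $\mu$ and $\zeta$ be positive probability measures on the leaves below $\sigma$, with $\zeta\ge e^{-\kappa}\mu$. For weights $\omega_\rho\in[0,1]$ on the inner nodes $\rho\succeq\sigma$, put*

$$\mathcal L(\zeta)=\sum_\rho\omega_\rho\;g_\rho(\zeta[\rho])\cdot\mu[\rho].$$

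*Then $\mathcal L(\mu)\le\mathcal L(\zeta)\le\mathcal L(\mu)+4\sqrt{\kappa\mathcal L(\mu)}+4\kappa$.*

**Proof.** The first inequality is properness. At a node $\rho$, let $p,p'$ be the conditional laws on $\mathcal A$ of the next symbol under $\mu,\zeta$. Put $g=g_\rho(\mu[\rho])$, $g'=g_\rho(\zeta[\rho])$ and $h_\rho=\|\sqrt p-\sqrt{p'}\|_2$. For $l\in[0,1]^{\mathcal A}$, the triangle inequality gives $|\sqrt{l\cdot p}-\sqrt{l\cdot p'}|\le h_\rho$. Therefore

$$\sqrt{g'\cdot p}\le\sqrt{g'\cdot p'}+h_\rho\le\sqrt{g\cdot p'}+h_\rho\le\sqrt{g\cdot p}+2h_\rho .$$

The squared Hellinger distance $h_\rho^2$ is at most the relative entropy $\mathrm{KL}(p\|p')$. By the chain rule, $\sum_\rho\mu(\rho)h_\rho^2\le\mathrm{KL}(\mu\|\zeta)\le\kappa$. Minkowski's inequality with weights $\omega_\rho\mu(\rho)$ now gives $\sqrt{\mathcal L(\zeta)}\le\sqrt{\mathcal L(\mu)}+2\sqrt\kappa$. $\square$

## 4 From Drift Bounds to Tail Bounds

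In Section 5, the regret will become a supermartingale after we subtract a drift of order $\varepsilon$ and add a correction of size $1/\varepsilon$. For a single small $\varepsilon$, the increments of the correction are too large to give a square-root bound. We therefore use all dyadic values of $\varepsilon$ together. The idea of summing over scales comes from martingale approximation [MW00, PUW07].

We use a standard consequence of $e^{y-y^2}\le1+y$ for $y\ge-\frac12$ (compare [CMS07]). If bounded adapted variables $Z_t\ge-\frac12$ have nonpositive conditional means, then

$$P\Big[\sum_t(Z_t-Z_t^2)>k\Big]\le e^{-k}.\tag{3}$$

**Lemma 4 (Tail bound from drift bounds at all scales).** *Let $r_t,f_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)_{t=0}^T$. Let $\kappa\ge1$, and let $J\ge1$ be an integer. Suppose that for each $j=0,\ldots,J$ there is an adapted process $W^j$ with $|W_t^j|\le\kappa2^{j-1}$ and $W_T^j=0$, such that*

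$$X_t^j=r_t-(1+2^{-j})f_t+W_t^j-W_{t-1}^j$$

*satisfies $E[X_t^j\mid\mathcal F_{t-1}]\le0$. Then for $k\ge1$, with probability at least $1-e^{-k}$,*

$$r_{1:T}-f_{1:T}\le(J+3)\big(2^{1-J}f_{1:T}+2^{J+6}\kappa k\big).$$

**Proof.** Abbreviate $r=r_{1:T}$, $f=f_{1:T}$ and $A=\kappa2^{J+4}$. Put $D^0=W^0$, $D^j=W^j-W^{j-1}$ for $1\le j\le J$, and $D^{J+1}=0$. Then $|D_t^j|\le\kappa2^j$. The increments $\Delta D_t^j=D_t^j-D_{t-1}^j$ are

$$\Delta D_t^0=X_t^0-r_t+2f_t,\qquad\Delta D_t^j=X_t^j-X_t^{j-1}-2^{-j}f_t\quad(1\le j\le J).$$

Let $v_t=\sum_{j=0}^J(\Delta D_t^j)^2$. Since $D_T^j=0$, we have $\sum_t(\Delta D_t^j)^2\le-2\sum_tD_{t-1}^j\Delta D_t^j$. Summing over $j$ and inserting the increments gives

$$v_{1:T}\le2\sum_t\sum_{j=0}^J(D_{t-1}^{j+1}-D_{t-1}^j)X_t^j+2\kappa r+(2J+4)\kappa f.\tag{4}$$

We now combine the scales so that this quadratic variation cancels. Put

$$Y_t=\sum_{j=0}^J\alpha_t^jX_t^j,\qquad\alpha_t^j=\kappa2^{j+3}+2(D_{t-1}^{j+1}-D_{t-1}^j).$$

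The coefficients are $\mathcal F_{t-1}$-measurable and nonnegative, and their sum is $A-8\kappa-2D_{t-1}^0\le A$. In particular, $E[Y_t\mid\mathcal F_{t-1}]\le0$. From (4) and $X_{1:T}^j\ge r-f-2^{-j}f-\kappa2^{j-1}$ we obtain

$$Y_{1:T}\ge(A-8\kappa)(r-f)-A^2+v_{1:T}-2\kappa r-(10J+12)\kappa f.\tag{5}$$

For an upper bound, note that $|X_t^j|\le2+\kappa2^J\le A$, so $|Y_t|\le A^2$. Also $|X_t^j|\le r_t+2f_t+\sum_{i=0}^J|\Delta D_t^i|$. By Cauchy–Schwarz,

$$Y_t^2\le(J+3)A^2(r_t+4f_t+v_t).$$

Apply (3) to $Z_t=Y_t/((J+3)A^2)$. With probability at least $1-e^{-k}$,

$$Y_{1:T}\le r+4f+v_{1:T}+(J+3)A^2k.$$

On comparing this with (5), the term $v_{1:T}$ cancels and leaves

$$(A-10\kappa-1)(r-f)\le10(J+3)\kappa f+2(J+3)A^2k.$$

Since $A\ge32\kappa$, the factor on the left is at least $A/2$. The assertion follows. $\square$

## 5 All Stages of a Prior bounded by an Expert

We now prove the maximal inequality. Neither the alphabet size nor the number of stages appears in it.

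**Theorem 5 (Maximal inequality for increasing priors).** *There is an absolute integer constant $C_0\ge1$ with the following property. Let $b\ge\max\{T,16\}$ and $1\le k\le b$, and put*

$$R(S)=C_0\Big(\ln(2+S/k)\sqrt{Sk\ln b}+k\ln b\Big).$$

*Let each inner node of the tree carry a proper, $b$-stable rule and a benchmark. Let $\xi_1\le\dots\le\xi_N$ be measures on the leaves, each of total mass at most one. Call a pair $(u,z)$ bad if $\xi_u(z)>0$ and $G(\xi_u,z)>S(z)+R(S(z))$. Then, with $\max\emptyset=0$,*

$$\sum_z\max\{\xi_u(z):(u,z)\text{ is bad}\}\le b^{21}e^{-k}.$$

**Proof.** We may assume that all $\xi_u(z)$ are positive. Indeed, mixing in a small multiple of the uniform measure keeps bad pairs bad, by continuity, and this multiple can tend to zero at the end. Set $\xi_0=\xi_1$ and interpolate linearly to obtain $\xi_\tau$ for $\tau\in[0,N]$. For inner nodes $\rho$, put

$$\psi_\tau(\rho)=|\xi_\tau[\rho]|\,/\,|\xi_N[\rho]|.$$

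*Step 1: Early pairs.* Call $(u,z)$ *early* if $\psi_u(z_{<t})<e^{-b}$ for some $t$ with $z_t\ne\bot$. Fix an inner node $\rho$ and consider the last stage $u$, if any, with $\psi_u(\rho)<e^{-b}$. By monotonicity, the pairs that are early at $\rho$ contribute at most $|\xi_u[\rho]|\le e^{-b}\xi_N(\rho)$ to the sum. So all early pairs contribute at most $Te^{-b}\le be^{-k}$.

*Step 2: Cells.* Give each node $\sigma$ the clock

$$\Lambda_\tau(\sigma)=\frac\tau N+\sum_{\rho\preceq\sigma,\ \rho\text{ inner}}\ln\big(e^{-b}+\psi_\tau(\rho)\big).$$

It is continuous and strictly increasing in $\tau$. Its total increase lies between $1$ and $1+T(b+1)\le2b^2$. On any interval, the clock of a child advances at least as much as that of its parent.

Let $\gamma=b^{-5}$. For each $\sigma$ we partition $[0,N]$ into intervals, the *cells* of $\sigma$, on each of which $\Lambda(\sigma)$ advances by an amount in $[\gamma,2\gamma)$. We do so from the root downwards. An interval on which the clock advances by $h\ge\gamma$ is cut into $\lfloor h/\gamma\rfloor$ pieces of equal advance. At the root this is applied to $[0,N]$, and at any other node to each cell of its parent. Thus the partitions are nested, and each node has at most $2b^7$ cells.

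To ensure that every cell receives enough mass, we tilt the measures slightly. For leaves $z$, put

$$\tilde\xi_\tau(z)=\xi_\tau(z)\exp\big(\gamma(\Lambda_\tau(z)-\Lambda_0(z))\big).$$

Then

$$\xi_\tau\le\tilde\xi_\tau\le(1+3b^{-3})\xi_\tau.\tag{6}$$

Let $I$ be a cell of $\sigma$ with endpoints $\tau_0<\tau_1$, and put $\chi_I=\tilde\xi_{\tau_1}-\tilde\xi_{\tau_0}$. Every leaf $z\succeq\sigma$ has $\tilde\xi_{\tau_0}(z)\le e^{-\gamma^2}\tilde\xi_{\tau_1}(z)$. Hence

$$\chi_I(\sigma)\ge\tfrac12\gamma^2\,\tilde\xi_{\tau_1}(\sigma).\tag{7}$$

Choose a random pair $(z,\tau)$ with law $P$ proportional to $\mathrm d\tilde\xi_\tau(z)$. By (6), the normalizing constant is at most $2$. Let $\mathcal F_t$ be generated by $z_{1:t}$ and the cell of $z_{1:t}$ that contains $\tau$. This is a filtration because the partitions are nested. Given the atom $(\sigma,I)$, the leaf $z$ has law $\mu_{\sigma,I}=\chi_I/\chi_I(\sigma)$ on the leaves below $\sigma$.

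Define the loss of the leader and its adapted version by

$$\hat r_t=g_{z_{<t}}\big(\tilde\xi_\tau[z_{<t}]\big)^{z_t},\qquad r_t=E[\hat r_t\mid\mathcal F_t].$$

*Step 3: An intermediate predictor.* We construct a probability measure $\phi$ on the leaves such that

$$\phi(\cdot\mid\sigma)\ge b^{-9}\mu_{\sigma,I}\quad\text{for every inner node }\sigma\text{ and every cell }I\text{ of }\sigma.\tag{8}$$

The construction is a form of fixed share [HW98]. Let $\bar\mu_\sigma$ be the uniform average of $\mu_{\sigma,I}$ over the cells of $\sigma$. Start with the uniform measure $\phi_0$. For $t=0,\ldots,T-1$, obtain $\phi_{t+1}$ by keeping the masses of the nodes $\sigma$ of length $t$ and setting

$$\phi_{t+1}(\cdot\mid\sigma)=(1-\tfrac1b)\,\phi_t(\cdot\mid\sigma)+\tfrac1b\,\bar\mu_\sigma .$$

Each later step preserves the mass of $\sigma$ and retains at least a fraction $1-1/b$ of the mass of each leaf. Since $(1-1/b)^{T-1}\ge1/e$, the measure $\phi=\phi_T$ satisfies $\phi(\cdot\mid\sigma)\ge\mu_{\sigma,I}/(2eb^8)$. This implies (8). Let

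$$f_t=g_{z_{<t}}\big(\phi[z_{<t}]\big)^{z_t}.$$

*Step 4: The leader bounded by the intermediate predictor.* Put $\kappa_0=11\ln b$. Fix $j\ge0$, let $\delta=4^{-j}/(25\kappa_0)$, and define

$$W_t^j=E\Big[\sum_{t'=t+1}^T\omega_{t,t'}(r_{t'}-f_{t'})\,\Big|\,\mathcal F_t\Big],\qquad\omega_{t,t'}=\prod_{t<t''<t'}(1-\delta f_{t''}).$$

Fix an atom $(\sigma,I)$ of $\mathcal F_t$, with $t<T$. The weight $\omega_{t,t'}$ depends only on the node $\rho=z_{<t'}$, so we call it $\omega_\rho$. Use these weights and $\mu=\mu_{\sigma,I}$ in Lemma 3.

The $f$-part of $W_t^j$ is $\mathcal L(\phi(\cdot\mid\sigma))$. Since $\sum_{t'}\omega_{t,t'}\,\delta f_{t'}\le1$ by telescoping,

$$\mathcal L(\mu)\le\mathcal L(\phi(\cdot\mid\sigma))\le1/\delta .$$

In the $r$-part we may replace $r_{t'}$ by $\hat r_{t'}$. So this part equals

$$\frac1{\chi_I(\sigma)}\sum_{\rho\succeq\sigma,\ \rho\text{ inner}}\omega_\rho\int_Ig_\rho(\tilde\xi_\tau[\rho])\cdot\mathrm d\tilde\xi_\tau[\rho].$$

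By Lemma 2, we can replace the path $\tilde\xi_\tau$ at every node by the straight segment $\tilde\xi_{\tau_0}+\theta\chi_I$, $0\le\theta\le1$. The $r$-part therefore equals

$$\int_0^1\mathcal L(\zeta_\theta)\,\mathrm d\theta,$$

where $\zeta_\theta$ is $\tilde\xi_{\tau_0}+\theta\chi_I$ conditioned on $\sigma$. By (7), $\zeta_\theta\ge\frac12\theta\gamma^2\mu$. In other words, the leader's loss over the cell is an average of losses of Bayes mixtures that contain the true law $\mu$. Moreover,

$$\int_0^1\ln\frac2{\theta\gamma^2}\,\mathrm d\theta=10\ln b+\ln2+1\le\kappa_0 .$$

Apply Lemma 3, using Jensen's inequality for the $r$-part and (8) for the $f$-part. Both parts lie between $\mathcal L(\mu)$ and $\mathcal L(\mu)+4\sqrt{\kappa_0/\delta}+4\kappa_0$. Hence

$$|W_t^j|\le24\kappa_02^j\qquad\text{and}\qquad\delta|W_t^j|\le2^{-j}.$$

By definition, $W_T^j=0$ and $W_{t-1}^j=E[r_t-f_t+(1-\delta f_t)W_t^j\mid\mathcal F_{t-1}]$. In the notation of Lemma 4, this gives

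$$E[X_t^j\mid\mathcal F_{t-1}]=E\big[(\delta W_t^j-2^{-j})f_t\mid\mathcal F_{t-1}\big]\le0.$$

So Lemma 4 applies with $\kappa=48\kappa_0$. For each $J\ge1$ and $\varepsilon=2^{-J}$, with probability at least $1-e^{-k}$,

$$r_{1:T}-f_{1:T}\le(J+3)\big(2\varepsilon f_{1:T}+64\kappa k/\varepsilon\big).\tag{9}$$

*Step 5: The intermediate predictor bounded by the benchmark.* Write $s_t=s_{z_{<t}}^{z_t}$ and $S=S(z)$. If $z$ is drawn from $\phi$, the benchmark property gives $E_\phi[f_t-s_t\mid z_{<t}]\le0$. Also $(f_t-s_t)^2\le f_t+s_t$. Apply (3) to $\varepsilon(f_t-s_t)$. Outside a set of $\phi$-probability at most $e^{-k}$, we get $f_{1:T}-S\le\varepsilon(f_{1:T}+S)+k/\varepsilon$. Since $\varepsilon\le\frac12$, this implies

$$f_{1:T}-S\le4\varepsilon S+2k/\varepsilon.\tag{10}$$

By (8) at the root, the exceptional set has $P$-probability at most $b^9e^{-k}$.

Thus there is an event $B\in\mathcal F_T$ with $P(B)\le2b^{10}e^{-k}$, outside which (9) and (10) hold for all $1\le J\le b$. Together they give

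$$r_{1:T}-S\le(J+3)\big(7\cdot2^{-J}S+67\cdot2^J\kappa k\big).$$

Take the least $J\ge1$ with $4^J\ge S/(\kappa k)$. Then $J\le b$, because $S\le b$.

- If $J=1$, then $S\le4\kappa k$ and the right side is $O(\kappa k)$.
- If $J>1$, the right side is at most $141(J+3)\sqrt{S\kappa k}$, and $J+3=O(\ln(2+S/k))$.

Since $\kappa=528\ln b$, a large enough absolute constant $C_0$ ensures

$$r_{1:T}\le S+R(S)-1\quad\text{outside }B.\tag{11}$$

*Step 6: From a random stage to all stages.* Let $(u,z)$ be bad and not early. Fix $t$ with $z_t\ne\bot$, put $\rho=z_{<t}$, and let $\tau$ lie in the same cell of $\rho$ as $u$. Each summand of the clock advances by less than $2\gamma$ on this cell, so

$$|\psi_\tau(\rho)-\psi_u(\rho)|\le(e^{2\gamma}-1)\big(e^{-b}+\psi_u(\rho)\big)\le5\gamma\,\psi_u(\rho).$$

The vectors $\xi_\tau[\rho]$ are monotone in $\tau$. Hence $\|\xi_\tau[\rho]-\xi_u[\rho]\|_1\le5\gamma|\xi_u[\rho]|$. By (2) and (6), the normalizations of $\tilde\xi_\tau[\rho]$ and $\xi_u[\rho]$ are within total variation $5\gamma+3b^{-3}\le b^{-2}$. By stability, their loss vectors differ by at most $1/b$ in each component.

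Let $I$ be the cell of the leaf $z$ that contains $u$. On the atom $(z,I)$, the value $r_t$ is an average of $g_\rho(\tilde\xi_\tau[\rho])^{z_t}$ over times $\tau$ of the kind just considered. It is therefore within $1/b$ of the $t$-th term of $G(\xi_u,z)$. If $z_t=\bot$, both are zero. So on this atom,

$$r_{1:T}\ge G(\xi_u,z)-1>S+R(S)-1.$$

By (11), the atom lies in $B$. By (7), its probability is at least $\frac14\gamma^2\xi_u(z)$.

Atoms with different leaves are disjoint. The bad pairs that are not early thus contribute at most $4\gamma^{-2}P(B)\le8b^{20}e^{-k}$. Adding the bound of Step 1 completes the proof. $\square$

## 6 Combination of Bounds

Theorem 5 allows us to place a large bet on every sequence that is bad at some stage. The coding theorem limits what such a bet can win.

**Theorem 6 (FPB bound for enumerable priors).** *For every enumerable prior $m$ there is a constant $C$, depending only on $m$ and the reference machine, with the following property. Take any task $\pi$, any sequence $x_{1:T}$ with $\xi(x_{1:T})>0$, and any expert $i$ defined along it. Put*

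$$L=s_{1:T}^i,\qquad n=\max_{t\le T}n_t,\qquad\lambda=\ln\big(2T(1+\ln n)\big).$$

*Then for every $k\ge K(\pi,i)+d(x_{1:T})+\lambda$,*

$$\ell_{1:T}\le L+C\Big(\ln(2+L/k)\sqrt{Lk\lambda}+k\lambda\Big).$$

**Proof.** Choose a computable nondecreasing sequence of finitely supported rational priors $m_u$ converging to $m$. Put $\xi_u(x)=\sum_zm_u(xz)$.

Fix $\pi$, $i$, and integers $b\ge16$ and $1\le T,k'\le b$. Call a history $x_{<t}$ *admissible* if the expert returns a legal action there and $3\eta_t<b$. At an admissible history, use the rule of Lemma 1 and the benchmark given by the expert's action. At all other nodes, including those containing a blank, use the zero rule and the zero benchmark. Define $R$ and bad pairs as in Theorem 5, with $k'$ in place of $k$.

For $x\in\mathcal X^T$ whose proper prefixes are all admissible, put

$$\nu_{\pi,i,T,b,k'}(x)=b^{-21}e^{k'}\sup\{\xi_u(x):(u,x)\text{ is bad}\}.$$

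For all other $x$, let the value be zero.

This function sums to at most one. To see this, restrict the supremum to $u\le N$, and let $\mathcal X_0$ be a finite alphabet containing the symbols used by $m_N$. Truncate or pad each sequence to length $T$. This turns $m_1,\ldots,m_N$ into increasing measures on $\mathcal A^T$, under which a node $x$ without blanks has mass $\xi_u(x)$. Apply Theorem 5 and let $N\to\infty$.

Admissibility and badness are semidecidable, since they involve only halting computations and strict inequalities between computable reals. So these functions are enumerable uniformly in their indices. For programs $\pi$ that are not tasks, the same procedure might produce a sum greater than one. We stop each enumeration before this happens, which leaves the functions of genuine tasks unchanged. Then

$$\nu=\sum_{\pi,i}\ \sum_{b\ge16}\ \sum_{T,k'\le b}2^{-K(\pi,i)}\,b^{-4}\,\nu_{\pi,i,T,b,k'}$$

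is an enumerable prior.

Now take the data of the theorem and write $x=x_{1:T}$. Put $b=\lceil16T(1+\ln n)\rceil$. All proper prefixes of $x$ are admissible, and $\ln b\le5\lambda$. Let $k'$ be the least integer greater than $125k+\ln c_\nu$. With $G(\xi,x)$ denoting the total loss of the rules under the limiting forecasts, we claim that

$$G(\xi,x)\le S(x)+R(S(x)).\tag{12}$$

If $k'>b$, this holds because $G\le T\le b$. Otherwise, suppose that (12) fails. The vectors $(\xi_u(x_{<t}a))_{a\in\mathcal X}$ converge in $\ell^1$ to $(\xi(x_{<t}a))_{a\in\mathcal X}$. By stability, $(u,x)$ is bad for all large $u$. From (1) we get

$$2^{-K(\pi,i)}\,b^{-25}\,e^{k'}\,\xi(x)\le\nu(x)\le c_\nu2^{-K(x)}\le c_\nu e^{d(x)}\xi(x).$$

Hence $k'\le K(\pi,i)+d(x)+125\lambda+\ln c_\nu\le125k+\ln c_\nu$, a contradiction. This proves (12).

By Lemma 1, $\ell_{1:T}\le2G(\xi,x)$ and $2S(x)\le L+1+\ln T\le L+k'$. Since $R$ is increasing,

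$$\ell_{1:T}\le L+k'+2R(\max\{L,k'\}).$$

The assertion follows from $k\le k'=O(k)$ and $\ln b\le5\lambda$. $\square$

For Cover's prior the deficiency vanishes, so no condition on the data remains.

**Corollary 7 (FPB bound for Cover's prior).** *Let $m=2^{-K}$, and let the task $\pi$ have $n_t\le e^t$ actions in round $t$. For every sequence $x_{1:T}$ and every expert $i$ defined along it,*

$$\ell_{1:T}\le s_{1:T}^i+C\Big(\ln^{3/2}(2T)\sqrt{s_{1:T}^i\,k}+k\ln(2T)\Big),\qquad k=K(\pi,i)+\ln(2T).$$

*The constant does not depend on the task, the expert, the sequence or $T$.*

**Proof.** In Theorem 6 we have $d=0$, $\lambda=O(\ln(2T))$ and $L\le T$. $\square$

## 7 Arbitrary Experts

The experts of [HP05] need not be programs. They are just labels $i=1,2,\ldots$ with complexities $k^i$ satisfying $\sum_ie^{-k^i}\le1$, and their losses $s_t^i\in[0,1]$ are arbitrary. Since our bound allows an infinite alphabet, we can treat these losses as the observations.

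Assume that the $k^i$ form a computable nondecreasing sequence of integers, finite or infinite. We use the entering times of [HP05, Sec. 9]. The pool in round $t$ consists of expert 1 and all experts with $k^i\le t$. The observation $x_t$ is the list of their losses, rounded up to multiples of $2^{-t}$. The alphabet is the set of finite lists of rationals in $[0,1]$. FPB forecasts the next list with Cover's prior and follows the expert of least perturbed expected loss.

**Corollary 8 (FPB bound for arbitrary experts).** *For all loss sequences, all $T$ and all $i$, the expected true loss of this algorithm is at most*

$$s_{1:T}^i+C\Big(\ln^{3/2}(2T)\sqrt{s_{1:T}^i\,\bar k}+\bar k\ln(2T)\Big),\qquad\bar k=k^i+\ln(2T).$$

*The constant depends only on the sequence $(k^i)$ and the reference machine.*

**Proof.** Let the task $\pi$ charge action $y$ the $y$-th entry of $x_t$, or $1$ if the list is too short. The size of the pool is computable and at most $e^t$. Consider the program that plays $1$ until $i$ enters the pool and plays $i$ from then on. By the coding theorem, its joint complexity with $\pi$ is at most $k^i/\ln2+O(1)$. Its rounded loss $L$ is at most $s_{1:T}^i+k^i+1$.

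Apply Theorem 6 with $k$ a sufficiently large constant multiple of $\bar k$. Then $L\le2\max\{s_{1:T}^i,k\}$ and $\lambda=O(\ln(2T))$. This gives the stated bound for the rounded loss of FPB, which is at least its true loss. $\square$

With $n$ experts, every algorithm has worst-case regret $\Omega(\sqrt{T\ln n})$ for large $T$ [CB97]. So the square-root dependence on loss and complexity cannot be improved in general.

## 8 Miscellaneous

**Dominance is not enough.** The stochastic Bayes bounds use only that the prior dominates the true distribution. Theorem 6 cannot be proved from dominance alone.

**Proposition 9 (Linear regret without enumerability).** *There are a prior $m'\ge\frac12\,2^{-K}$ on binary strings and an infinite sequence on which FPB with prior $m'$ has 0/1 regret at least $(\frac16-o(1))T$ against the better of the two constant experts.*

**Proof.** Let $\xi$ belong to Cover's prior. By always choosing the less likely bit, we obtain a sequence with $\xi(x_{1:t})\le2^{-t}$. Let $\mu$ be the product measure under which bit $t$ equals $x_t$ with probability $1$ if $3$ divides $t$, and with probability $0.4$ otherwise. For a string $z$ of length $t$, put

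$$m'(z)=\frac12\Big(2^{-K(z)}+\frac{\mu(z)}{(t+1)(t+2)}\Big),\qquad\text{so that}\qquad\xi'(z)=\frac12\Big(\xi(z)+\frac{\mu(z)}{t+1}\Big).$$

Since $0.4^2>2^{-3}$, the second term of $\xi'$ dominates exponentially along $x$. The forecasts of $m'$ therefore approach those of $\mu$. As $\eta_t\to\infty$, the error rate of FPB tends to $\frac23$. One of the two constant experts errs at most $T/2$ times. $\square$

Here $d\le\ln2$ everywhere, so enumerability is the only hypothesis of Theorem 6 that fails.

**Subsequences and intervals.** Suppose a total computable rule selects rounds on the basis of the past. Setting the loss to zero in the other rounds gives a new task and does not change FPB in the selected rounds. So Theorem 6 holds with both losses summed over the selected rounds only, once the complexity of the rule is added to $k$. In particular, one run of FPB satisfies the bound on every interval of $\{1,\ldots,T\}$, since an interval takes only $O(\ln(2T))$ bits to describe.

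**Adaptive adversary.** The bound on $\ell_{1:T}$ holds for every sequence, and each round uses a fresh perturbation. As in [HP05, Sec. 8], the adversary may therefore see the learner's past actions. The actual loss minus $\ell_t$ is a martingale difference with conditional range at most one. By the Hoeffding–Azuma inequality, the actual total loss is at most $\ell_{1:T}+\sqrt{(T/2)\ln(1/\delta)}$ with probability at least $1-\delta$.

**Prediction without perturbation.** The Brier score $g(p)^a=\frac12\|p-\mathbf 1_a\|_2^2$, where $\mathbf 1_a$ is the unit vector at $a$, is proper and $2$-stable. It can replace the rule of Lemma 1 in the proof of Theorem 6, with the score of the expert's forecast as the benchmark. So the forecasts $\xi(\cdot\mid x_{<t})$ themselves satisfy the bound for Brier loss, with $\lambda=\ln(2T)$, against every program that outputs finitely supported rational forecasts.

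**Other priors.** A universal prefix machine outputs $x$ with probability at least $2^{-K(x)}$. This prior also has $d=0$, so Corollaries 7 and 8 hold for it. If $M$ is Solomonoff's monotone prior, then $m(x_{1:t})=M(x_{1:t})/((t+1)(t+2))$ is an enumerable prior with $d=O(\ln(2T))$, and the same bounds hold. Its forecasts differ from the one-step conditional probabilities of $M$, about which we claim nothing. Our proof needs each piece of mass to arrive together with its whole sequence, whereas a monotone machine can extend an earlier output.

## 9 Discussion and Open Problems

**Bayes versus experts.** The table sets Corollary 7 beside the two bounds compared in [HP05].

| Method | Data | Loss used in learning | Expected regret |
|---|---|---|---|
| Bayes mixture [Hut03] | sampled from the class | no | $2\sqrt{Lk}+2k$ |
| Hierarchical FPL [HP05] | arbitrary | yes | $O(\sqrt{Lk}+k)$ |
| FPB with Cover's prior | arbitrary | no | $\sqrt{Lk}+k$, up to logarithms |

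In the last row, $k$ includes the complexity of the task. For a single task, FPL and later algorithms such as Squint [KE15] have better logarithmic factors and can be run in practice. The content of our result is that conditioning one universal prior, with a vanishing perturbation of the action, already provides such a guarantee for all computable tasks.

**Forecasts that serve many losses.** Such forecasts can be constructed on purpose, by solving a fixed-point or minimax problem in each round. This is done in defensive forecasting [VTS05, CV09] and in work on omniprediction and forecasting for decision makers [NRRX23, OKK25]. In a related direction, Kusum [Kus26] proves a weighted form of calibration on every sequence for Solomonoff induction with a reflective oracle. In these approaches the tests have access to the forecast being tested. The programs in Cover's prior can see only its approximations, and Theorem 5 shows that this is enough for regret bounds.

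**The role of log loss.** The deficiency $d(x)$ measures how much worse the prior compresses $x$ than a shortest program does. Theorem 6 thus says that an enumerable prior which compresses a sequence well also leads to good decisions on it. For computable forecasters and mixable losses, Vovk [Vov15] proved a sharper statement of this kind. Passing to enumerable priors is what allows the hypothesis to hold on all sequences at once.

**Open problems.** Our logarithmic factors come from the number of cells, the number of scales in Lemma 4, and the description of $T$. We do not know which of them are necessary. We also do not know whether time-bounded universal priors satisfy a similar bound, since our bet runs through the entire enumeration. Finally, it would be interesting to find a Bayesian exploration rule that gives square-root regret on every sequence under bandit feedback.
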